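\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{claim}{Claim}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Yk}{\mathsf{Y}}
\newcommand{\Pk}{\mathsf{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\gs}{\gamma_{\mathrm{sdp}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\mar}{mar}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\allowdisplaybreaks

\title{When Semidefinite Programming Achieves Exact Inference\\ in an Arbitrary Latent Domain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

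\begin{abstract}
We determine which latent models admit exact inference by semidefinite programming (SDP), with no assumption on the latent domain or on the smoothness or rank of the homophily function. For $n$ entities in $k$ clusters, Ke and Honorio stated that $(p-q)^2/k^2=\Omega(\log n/n)$ suffices, where $p$ and $q$ are the mean affinities within and between clusters. We show that this statement is false, and we identify the parameter that must replace $p-q$. For a fixed model, their SDP succeeds when this parameter is positive and fails when it is negative. Our finite-sample condition improves their rate to $(k^2+k\log n)/n$ when the latent interactions are local, and we prove that the rate $k^2\log n/n$ cannot be improved in general. We then add linear constraints to the SDP. For every fixed model outside a boundary case, the resulting program has polynomial size and is exact whenever the combinatorial problem that it relaxes is. The proofs rest on two concentration inequalities that transfer optimality from a population to a sample.
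\end{abstract}

\section{Introduction}
In many network models, two entities interact according to hidden attributes, such as positions in a social space \cite{hrh}. Ke and Honorio \cite{kh} proposed a general class of such \emph{latent models}. Each of $k$ clusters is a distribution on an unknown domain, each entity draws a latent variable from its cluster, and the expected affinity of two entities is an unknown function of their latent variables. The task of \emph{exact inference} is to recover every cluster from the affinities alone.

The main theorem of \cite{kh} asserts that an SDP from \cite{al,abkk} solves this task once $(p-q)^2/k^2=\Omega(\log n/n)$. Its proof centers conditionally independent variables at their unconditional means. This is justified in the stochastic block model, but in general the theorem fails (Claim~\ref{cl:imp}). The reason is that the latent variables contribute eigenvalues of order $n$, as large as those of the signal.

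For the block model, SDP is well understood. It succeeds when $(p-q)^2\gtrsim(qk^2+pk\log n)/n$ \cite{cx,al}, and sharp constants are known at logarithmic degrees for up to logarithmically many clusters \cite{hwx,abkk,gfl}. Outside the block model, there are deterministic sufficient conditions to be checked on the sample \cite{ls}, and guarantees for particular latent models. The closest of these is due to Fernandez and Zhu \cite{fz}, who prove exact recovery by SDP in the two-cluster Gaussian mixture block model. Their concentration method bounds a sampled kernel by a constant multiple of its population norm. Locating the boundary of success requires the constant one, and it requires comparing the kernel with the degrees point by point. We know of no earlier characterization of this boundary for general latent models.

Our tools are related to work on subsampling. Values of SDPs \cite{bhhs}, eigenvalues \cite{bddmr,sw,mww} and optima of dense constraint satisfaction problems can be estimated from a random principal submatrix. For the last problem, over a fixed alphabet, the optimal error $n^{-1/2}$ was obtained recently \cite{bk,bw}. These errors are additive. On our scale they are of order $n^{3/2}$, whereas misplacing one entity costs $O(n)$. Exact inference needs an error proportional to the distance from the true clustering.

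\medskip\noindent\textbf{Summary of contributions.}
\begin{itemize}
\item We define a population margin $\gs$ whose sign decides whether the SDP of \cite{kh} is exact, and we give a finite-sample condition for all $k$ (Theorem~\ref{th:sdp}). It contains the block model rate above and extends that rate to models with local latent interactions (Corollary~\ref{cor:pq}).
\item We show that general latent models need the full rate $k^2\log n/n$, even for values of $k$ at which block models need only $k^2/n$ (Claim~\ref{cl:log}).
\item We define a margin $\gamma\ge\gs$ that governs the combinatorial problem. With $r$ rounds of linear constraints, the SDP is exact once $\gamma>0$ and $\gamma^2/k^2\ge C(\log n/n+1/(r+1))$ (Theorem~\ref{th:lift}). This covers models on which the original SDP fails (Section~\ref{sec:ex}).
\item We prove two dimension-free concentration inequalities over the latent variables, one for semidefinite inequalities and one for balanced partitions (Lemmas~\ref{lem:spec} and~\ref{lem:part}).
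\end{itemize}

\section{Preliminaries}
\begin{definition}[Latent model \cite{kh}]
A latent model consists of a measurable space $\mathcal X$, a symmetric measurable $f:\mathcal X^2\to[0,1]$, and distributions $P_1,\dots,P_k$ on $\mathcal X$. The $n=km$ entities form clusters $S_1,\dots,S_k$ of size $m$, where $k,m\ge2$. The latent variables $X=(x_1,\dots,x_n)$ are independent, with $x_i\sim P_a$ for $i\in S_a$. We observe a symmetric matrix $W$ with zero diagonal. Given $X$, the entries $W_{ij}\in[0,1]$, $i<j$, are independent with means $f(x_i,x_j)$.
\end{definition}

The model may depend on $n$ unless we call it \emph{fixed}. For a fixed model, $m\to\infty$, and we also allow the conditional means to be $\rho_nf(x_i,x_j)$, where $\rho_n\le1$ and $n\rho_n/\log n\to\infty$.

\subsection{Notations}
The letter $C$ denotes absolute constants, which may change between occurrences. \emph{With high probability} means with probability at least $1-C/n$.

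A labeling $\sigma\in[k]^n$ is \emph{balanced} if it uses each label $m$ times. Its \emph{cluster matrix} is $ZZ^\top$, where $Z_{ic}=1\{\sigma_i=c\}$. The true labeling gives $Z^*$ and $Y^*=Z^*Z^{*\top}$. We put $d(Y)=\ip{Y^*}{Y^*-Y}$.

Let $\Omega$ be the disjoint union of $k$ copies $\Omega_a$ of $\mathcal X$, and let $\mu$ equal $P_a$ on $\Omega_a$, so that $\mu(\Omega)=k$. We regard $x_i$ as a point of $\Omega$ and write $a(x)$ for the copy containing $x$. A \emph{kernel} $K$ is a bounded symmetric measurable function on $\Omega^2$. It acts on $L^2(\mu)$ with operator norm $\|K\|$, and inner products of kernels are taken in $L^2(\mu\otimes\mu)$. Pointwise conditions and suprema ignore null sets. Since each kernel is measurable for a countably generated $\sigma$-field, we may take $L^2(\mu)$ to be separable.

Write $K_x=K(x,\cdot)$ and $\bar K_c(x)=\int_{\Omega_c}K_x\,d\mu$. The matrix $K[X]$ has entries $K(x_i,x_j)$ off the diagonal and zeros on it. The true cluster kernel is $\Yk^*(x,y)=1\{a(x)=a(y)\}$, and $d(\Yk)=\ip{\Yk^*}{\Yk^*-\Yk}$. Our two error scales are
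\[
\varepsilon(K)=\sup_x\|K_x\|_{L^2(\mu)}\sqrt{\frac{\log n}{m}}+\|K\|_\infty\frac{\log n}{m},
\qquad
\eta=\frac{\sqrt{n\bar q}+\sqrt{m\bar p\log n}+\log n}{m},
\]
where $\bar p=\max_c\|\bar f_c\|_\infty$ and $\bar q=\|k^{-1}\sum_c\bar f_c\|_\infty$. They always satisfy
\begin{equation}\label{eq:crude}
\varepsilon(K)\le2\|K\|_\infty k\sqrt{\log n/n},\qquad \eta\le3k\sqrt{\log n/n}.
\end{equation}

\begin{definition}[Induced parameters]
Let $p$ and $q$ be the averages of $f$ within and between clusters. The \emph{residual kernel} is $R=f-q-(p-q)\Yk^*$, and $\omega=\|R\|_\infty\le1$.

A \emph{soft labeling} is a measurable map $h$ from $\Omega$ to the probability vectors in $\R^k$. It is balanced if $\int h\,d\mu=\one$. Put $\Yk_h(x,y)=\ip{h(x)}{h(y)}$. The \emph{partition margin} $\gamma$ is the largest $t$ such that
\[
\ip{f}{\Yk^*-\Yk_h}\ge t\,d(\Yk_h)\quad\text{for every balanced }h.
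\]
\end{definition}

Taking $h$ constant, and using $\|\Yk^*-\Yk_h\|_{L^1}=2d(\Yk_h)$, we get
\begin{equation}\label{eq:gam}
p-q-2\omega\le\gamma\le p-q.
\end{equation}

\subsection{Concentration Inequalities over the Latent Variables}
The first inequality transfers a semidefinite inequality to the sample, with coefficient one on its main term.

\begin{lemma}[Spectral transfer]\label{lem:spec}
Let $K$ be a kernel and $A\ge0$ a bounded function with $\ip{w}{Kw}\le\int Aw^2d\mu$ for all $w\in L^2(\mu)$. With high probability,
\[
K[X]\preceq m\diag\big(A(x_1),\dots,A(x_n)\big)+Cm\,\varepsilon(K)\,I.
\]
\end{lemma}

The second transfers optimality among partitions, with an error proportional to $d(Y)$.

\begin{lemma}[Partition transfer]\label{lem:part}
Let $g$ be a kernel with $\ip{g}{\Yk^*-\Yk_h}\ge0$ for every balanced $h$. With high probability, the cluster matrix $Y$ of every balanced labeling satisfies
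\[
\ip{g[X]}{Y^*-Y}\ge-C\|g\|_\infty\,k\sqrt{\frac{\log n}{n}}\;d(Y).
\]
\end{lemma}

\section{Polynomial-Time Regime with Semidefinite Programming}
A program \emph{achieves exact inference} if $Y^*$ is its unique optimal matrix. Our programs use only $W$ and $k$.

\medskip\noindent\textbf{Overview of the proof.}
We measure exactness by a margin that is superadditive in the input matrix. This separates $f[X]$ from the noise $W-f[X]$. For the basic SDP, we write the optimality conditions on the latent domain and move certificates between population and sample in both directions. For the lifted SDP, we compare its margin with that of the combinatorial problem and apply Lemma~\ref{lem:part}. The proofs are in the appendices.

\subsection{SDP Relaxation}
The program studied in \cite{kh} is
\begin{equation}\label{eq:sdp}
\text{maximize }\ip{W}{Y}\quad\text{over}\quad
\F_0=\{Y\succeq0:\ Y_{ii}=1,\ Y_{ij}\ge0,\ Y\one=m\one\}.
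\end{equation}
On $\F_0$ the entries lie in $[0,1]$ and have a fixed sum, so $\sum_{ij}|Y_{ij}-Y^*_{ij}|=2d(Y)$. For a symmetric matrix $M$, and for $\F_0$ or one of its subsets $\F_r$ defined below, let
\[
\mar_r(M)=\max\{t:\ \ip{M}{Y^*-Y}\ge t\,d(Y)\text{ for all }Y\in\F_r\}.
\]
Then $Y^*$ is optimal if and only if the margin is nonnegative, and it is the unique optimum if the margin is positive. The margin does not change when we add a diagonal matrix or a matrix $v\one^\top+\one v^\top$. Moreover,
\[
\mar_r(M+M')\ge\mar_r(M)+\mar_r(M'),\qquad \mar_r(M+tY^*)=\mar_r(M)+t,
\]
and $|\mar_r(M)|\le2\max_{ij}|M_{ij}|$. The next two lemmas are quantitative forms of the usual dual certificate argument \cite{al,abkk}.

\begin{lemma}[Sufficient conditions]\label{lem:suff}
Let $\Lambda=D-M$ with $D$ diagonal. If $\Lambda\succeq-m\lambda I$ and every entry of $\Lambda Z^*$ has absolute value at most $m\delta$, then $\mar_0(M)\ge-\lambda-6\delta$.
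\end{lemma}

\begin{lemma}[Necessary conditions]\label{lem:nec}
Let $M$ have zero diagonal and $\mar_0(M)\ge0$, and let every entry of $MZ^*$ have absolute value at most $m\beta$. Then there are $v\in\R^n$, a symmetric entrywise nonnegative $\Gamma$ vanishing within clusters, and $\Lambda\succeq0$ such that
\[
\Lambda Z^*=0,\qquad -\Lambda_{ij}=M_{ij}-v_i-v_j+\Gamma_{ij}\quad(i\ne j).
\]
They satisfy $|v_i|\le4\beta$, $\Lambda_{ii}\le9m\beta$ and $\sum_j\Gamma_{ij}\le9n\beta$. For $k=2$ one can take $\Gamma=0$.
\end{lemma}

\subsection{Population Certificates}
\begin{definition}[Certificate]\label{def:cert}
A \emph{certificate of value $t$} for a kernel $g$ is a bounded function $v$ and a kernel $K$ such that:
\begin{enumerate}
\item[(i)] $g(x,y)-v(x)-v(y)-K(x,y)$ is at least $t$ if $a(x)=a(y)$, and at most $0$ otherwise;
\item[(ii)] $\bar K_c(x)=0$ for $c\ne a(x)$, and $A(x):=\bar K_{a(x)}(x)\ge0$;
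\item[(iii)] $\ip{w}{Kw}\le\int Aw^2d\mu$ for all $w\in L^2(\mu)$.
\end{enumerate}
The \emph{SDP margin} $\gs$ is the supremum of the values of certificates for $f$.
\end{definition}

\noindent\textbf{Remark.} A certificate splits $f$ into a pointwise gap, a degree effect, and a kernel with positive semidefinite Laplacian. Suppose $\Yk(x,y)=\ip{h(x)}{h(y)}$ is nonnegative with row integrals one, where $h$ is vector valued and $\|h(x)\|_2\le1$. Then $\ip{K}{\Yk^*-\Yk}\ge\int A(1-\|h\|_2^2)d\mu\ge0$, and therefore
\begin{equation}\label{eq:weak}
\ip{f}{\Yk^*-\Yk}\ge\gs\,d(\Yk).
\end{equation}
In particular $\gs\le\gamma\le p-q$. In a block model all three are equal, by the certificate $(q/2,0)$.

\medskip
The operator $\Yk^*$ is the projection onto the functions that are constant on each $\Omega_a$. Put $\Pk=I-\Yk^*$.

\begin{lemma}[Perturbation]\label{lem:pert}
Let $(v,K)$ be a certificate of value $t$ for $g$. Let $E$ be a kernel with $\Pk E\Pk\preceq\lambda I$, $\lambda\ge0$, and $\max_c\|\bar E_c\|_\infty\le\delta$. Then $(v+3\delta/2,\ K+\Pk E\Pk+\lambda\Yk^*)$ is a certificate of value $t-\lambda-6\delta$ for $g+E$.
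\end{lemma}

\begin{lemma}[From population to sample]\label{lem:down}
If $(v,K)$ is a certificate of value $t$ for $g$, then $\mar_0(g[X])\ge t-C\varepsilon(K)$ with high probability.
\end{lemma}

\begin{lemma}[From sample to population]\label{lem:up}
Fix a model and $t\in[0,1]$. Suppose that $\limsup_m\PP\{\mar_0(f[X])\ge t-\delta\}>0$ for every $\delta>0$. Then $f$ has a certificate of every value below $t$. For $k=2$ it can be chosen with $\|K\|_\infty\le C$.
\end{lemma}

\subsection{Lifted Relaxation}
We strengthen \eqref{eq:sdp} by Sherali--Adams constraints. For $0\le r\le n$, let $\F_r$ consist of those $Y\in\F_0$ for which there are probability distributions on $[k]^S$, one for each $S\subseteq[n]$ with $|S|\le r+2$, that agree on intersections and satisfy
\[
Y_{ij}=\mathbb D\{\sigma_i=\sigma_j\},\qquad
\sum_{i=1}^n\mathbb D\{\sigma_T=\tau,\ \sigma_i=c\}=m\,\mathbb D\{\sigma_T=\tau\}
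\]
for all $|T|\le r$, $\tau\in[k]^T$ and $c\in[k]$. Here $\mathbb D$ denotes these local distributions. The \emph{level-$r$ program} is
\begin{equation}\label{eq:lift}
\text{maximize }\ip{W}{Y}\quad\text{over }Y\in\F_r.
\end{equation}
It has one $n\times n$ semidefinite constraint and $n^{O(r+1)}$ linear constraints. At $r=0$ the new constraints are vacuous. At $r=n$ the feasible set is the convex hull of the cluster matrices of balanced labelings.

\begin{lemma}[Lifting]\label{lem:lift}
If $M$ is symmetric with $|M_{ij}|\le b$, then $\mar_r(M)\ge\mar_n(M)-Cbk/\sqrt{r+1}$.
\end{lemma}

Conditioning in such hierarchies is a standard route to approximation algorithms \cite{dk,brs,gs}, and integrality on stable instances appears in \cite{mmv}. The point of Lemma~\ref{lem:lift} is that the rounding loss is proportional to $d(Y)$.

\subsection{Statistical Conditions of Efficient Inference}
\begin{lemma}[Noise]\label{lem:noise}
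With high probability, $\mar_0(\pm(W-f[X]))\ge-C\eta$ for both signs.
\end{lemma}

\begin{theorem}\label{th:sdp}
\begin{enumerate}
\item[(a)] In any latent model, suppose $f$ has a certificate $(v,K)$ of value
\[
t\ge C\big(\varepsilon(K)+\eta\big).
\]
Then \eqref{eq:sdp} achieves exact inference with probability $1-O(1/n)$. In particular, $t\ge C(1+\|K\|_\infty)k\sqrt{\log n/n}$ suffices. For $k=2$, the condition $\gs\ge C\sqrt{\log n/n}$ suffices.
\item[(b)] In a fixed model, with probability tending to one, \eqref{eq:sdp} achieves exact inference if $\gs>0$, and $Y^*$ is not optimal if $\gs<0$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:pq}
Let $\lambda\ge0$ satisfy $\Pk R\Pk\preceq\lambda I$, and let $\delta=\max_c\|\bar R_c\|_\infty$. If
\[
p-q\ge\lambda+6\delta+C\big(\varepsilon(R)+\eta\big),
\]
then \eqref{eq:sdp} achieves exact inference with probability $1-O(1/n)$.
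\end{corollary}

\noindent\textbf{Remark.} For $R=0$ this is the block model rate of \cite{cx,al}. Call the latent interactions \emph{local} if $\sup_x\|R_x\|_{L^2(\mu)}=O(1)$, as happens when $R$ links each cluster to boundedly many others. For local models with $\lambda+6\delta\le(p-q)/2$, the corollary needs only $(p-q)^2\gtrsim(k^2+k\log n)/n$. The coefficient one on $\lambda$ is exact (Section~\ref{sec:ex}).

\begin{theorem}\label{th:lift}
In any latent model and for any $0\le r\le n$, if
\[
\gamma\ge C\left(\omega k\sqrt{\frac{\log n}{n}+\frac1{r+1}}+\eta\right),
\]
then the level-$r$ program \eqref{eq:lift} achieves exact inference with probability $1-O(1/n)$. In particular, it suffices that $\gamma>0$ and
\[
\frac{\gamma^2}{k^2}\ge C\left(\frac{\log n}{n}+\frac1{r+1}\right).
\]
Every fixed model with $\gamma>0$ is therefore solved by a program of polynomial size, at level $r=\lceil Ck^2\omega^2/\gamma^2\rceil$.
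\end{theorem}

\noindent\textbf{Remark.} For $k\ge3$, Theorem~\ref{th:sdp}(a) depends on the size of the certificate, for which we give no general bound. Theorem~\ref{th:lift} has no such dependence, but it gives polynomial size only when $k\omega/\gamma$ is bounded. We do not decide the boundary cases $\gs=0$ and $\gamma=0$. In both finite-sample statements, a set $N$ of atypical latent values can first be conditioned away, at a cost of $m\mu(N)$ in the failure probability.

\section{Additional Analysis}
\subsection{Impossible Regime}
The following model refutes Theorem~1 and Claim~2 of \cite{kh}.

\begin{claim}\label{cl:imp}
Let $k=2$, $\mathcal X=\{0,1\}$ and $f(x,y)=1\{x=y\}$, and let $P_1,P_2$ be Bernoulli with means $1/4$ and $3/4$. Then $p-q=1/4$. If $Z^*$ is uniformly random, every estimator achieves exact inference with probability $o(1)$, even if it observes $X$.
\end{claim}

The faulty step in \cite{kh} is Corollary~1, a Hoeffding inequality for conditionally independent variables. It fails when every summand equals the same latent Bernoulli variable. The later use of the matrix Bernstein inequality has the same centering problem.

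\subsection{Optimality of the Rate}
In a block model with $k\ge\log n$, a margin of $Ck/\sqrt n$ suffices. Latent variables force an additional factor $\sqrt{\log n}$, even when $W$ has no noise.

\begin{claim}\label{cl:log}
There are absolute constants $c,k_0>0$ with the following property. For $n\to\infty$ and $k_0\le k\le n^{1/5}$, there is a latent model with $W=f[X]$ that has a certificate with $\|K\|_\infty\le1$ and value at least $ck\sqrt{\log n/n}$, and in which $Y^*$ is not optimal for \eqref{eq:sdp} with probability $1-o(1)$.
\end{claim}

\subsection{Hard Regime with Maximum Likelihood Estimation}
As in \cite{kh}, maximum likelihood estimation (MLE) refers to maximizing $\ip WY$ over balanced labelings. This is level $n$ of \eqref{eq:lift}.

\begin{claim}\label{cl:mle}
If $\gamma\ge Ck\sqrt{\log n/n}$, then MLE achieves exact inference with probability $1-O(1/n)$. In a fixed model with $\gamma<0$, with probability tending to one, $Y^*$ is not optimal for MLE or for any relaxation of it.
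\end{claim}

Together with Theorem~\ref{th:lift}, this shows that fixed models with $\gamma\ne0$ have no hard regime for this objective. The converse concerns this objective only, and says nothing about estimators that know the model.

\section{Example}\label{sec:ex}
Let $k=2$, let each $\Omega_a$ be a separate circle with uniform angle $\theta$, and let
\[
f=q+(p-q)\Yk^*+\beta\cos(\theta-\theta'),\qquad 0<\beta\le q<p\le1-\beta.
\]
Here $\|R\|=\beta$ and $\bar R_c=0$, so Lemma~\ref{lem:pert} gives $\gs\ge p-q-\beta$. Inequality \eqref{eq:weak} with $\Yk=(1+\cos(\theta-\theta'))/2$ gives the reverse bound.

To compute $\gamma$, write $h=(1+w,1-w)/2$, where $|w|\le1$ has means $\pm s$ on the two circles. Then $d(\Yk_h)=1-s^2$. For a given mean, the first Fourier coefficient of $w$ is largest when $w=1$ on an arc and $w=-1$ elsewhere. Hence
\[
\ip{R}{\Yk_h}=\frac\beta2\Big|\int we^{\mathrm i\theta}d\mu\Big|^2\le\frac{8\beta}{\pi^2}\cos^2\frac{\pi s}2\le\frac{8\beta}{\pi^2}(1-s^2),
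\]
with equality for aligned half circles. We conclude that
\[
\gs=p-q-\beta,\qquad\gamma=p-q-8\beta/\pi^2.
\]
The SDP \eqref{eq:sdp} succeeds for $p-q>\beta$. For $8\beta/\pi^2<p-q<\beta$ it fails, while a constant level of \eqref{eq:lift} succeeds. For $p-q<8\beta/\pi^2$, MLE fails as well.

\appendix
\section{Proofs of the Concentration Inequalities}
Besides textbook inequalities, we use four published results. In each, the underlying variables are independent but need not be identically distributed.
\begin{enumerate}
\item[(F1)] \cite{tropp} For bounded random symmetric matrices $X_i$ and a fixed symmetric $N$, we have $\E\tr\exp(N+\sum_iX_i)\le\tr\exp(N+\sum_i\log\E e^{X_i})$. Since $\log B\preceq B-I$, each $\log\E e^{X_i}$ may be replaced by $\E e^{X_i}-I$.
\item[(F2)] \cite{dm} For Banach-valued $h_{ij}$ and an independent copy $(x_j')$ of $(x_j)$,
\[
\PP\Big\{\Big\|\sum_{i\ne j}h_{ij}(x_i,x_j)\Big\|\ge y\Big\}\le C\,\PP\Big\{C\Big\|\sum_{i\ne j}h_{ij}(x_i,x_j')\Big\|\ge y\Big\}.
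\]
\item[(F3)] \cite{kr} Let $Z=\sup_\phi\sum_i(\phi(x_i)-\E\phi(x_i))$ over a countable class with $|\phi|\le B$ and $\sum_i\Var\phi(x_i)\le V$. Then $Z\le C(\E Z+\sqrt{Vy}+By)$ with probability at least $1-e^{-y}$. This extends to classes that are separable in the supremum norm, as ours are.
\item[(F4)] \cite{bvh} Let $N$ be a symmetric $n\times n$ matrix with independent centered entries bounded by one, whose variances sum to at most $V$ in each row. Then $\|N\|\le C(\sqrt V+\sqrt{\log n})$ with high probability.
\end{enumerate}
If $0\preceq X_i\preceq I$ and $\Sigma=\sum_i\E X_i$, then (F1) gives $\E\tr(e^{\sum_iX_i}-I)\le\tr(e^{2\Sigma}-I)\le2e^{2\|\Sigma\|}\tr\Sigma$. Hence $n$ independent vectors with $\|y_i\|^2\le V$ satisfy
\begin{equation}\label{eq:chern}
\Big\|\sum_iy_i\otimes y_i\Big\|\le2\Big\|\sum_i\E\,y_i\otimes y_i\Big\|+CV\log n
\end{equation}
with probability at least $1-n^{-3}$. The dimension does not appear, so \eqref{eq:chern} holds in a separable Hilbert space.

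\begin{proof}[Proof of Lemma~\ref{lem:spec}]
Put $\epsilon=\varepsilon(K)$, which we may assume positive, $L=\log n$ and $V=m\epsilon^2/L$. Then $\|K_x\|^2\le V$ and $|K|\le m\epsilon/L$. We split the spectrum, as in \cite{bddmr,sw}. Let $\Pi$ project onto the eigenvectors of $K$ with eigenvalues of absolute value above $4\epsilon$. Its rank is at most $kV/(16\epsilon^2)\le n$. Let $M$ be the inverse of $K$ on the range of $\Pi$, so $\|M\|\le1/(4\epsilon)$. Define
\[
y_x=\Pi K_x,\qquad K^1(x,x')=\ip{y_x}{My_{x'}},\qquad K^0=K-K^1.
\]
The kernel $K^1$ represents $\Pi K$, and $|K^1|\le m\epsilon/L$. Also $\|K^0\|\le4\epsilon$, $\|K^0_x\|^2\le V$ and $|K^0|\le2m\epsilon/L$.

\emph{Small eigenvalues.} We use decoupling followed by matrix Chernoff bounds, as in \cite{fz}. Let $N_{ij}=K^0(x_i,x_j')$. By \eqref{eq:chern}, the Gram matrix $G$ of the vectors $K^0_{x_i}$ has norm at most $2m\|K^0\|^2+CVL\le Cm\epsilon^2$ with high probability. By \eqref{eq:chern} in dimension one, conditionally on each $x_j'$, all columns of $N$ have squared norm at most $Cm^2\epsilon^2/L$ with high probability. Replace a column by zero if it violates this bound. Given $X$, the resulting columns are independent, and their second moment matrices sum to at most $mG$. A third use of \eqref{eq:chern} gives $\|N\|\le Cm\epsilon$. Deleting the diagonal costs at most $2m\epsilon$. By (F2), $\|K^0[X]\|\le Cm\epsilon$ with high probability.

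\emph{Large eigenvalues.} Put $A'=A+8\epsilon$, $\theta_i=\epsilon/(A'(x_i)+\epsilon)$ and $X_i=\theta_i\,y_{x_i}\otimes y_{x_i}/V$. Since $0\preceq X_i\preceq\theta_iI$,
\[
e^{X_i}-I\preceq\frac{X_i}{1-\theta_i}=\frac\epsilon V\,\frac{y_{x_i}\otimes y_{x_i}}{A'(x_i)}.
\]
Apply (F1) on the range of $\Pi$ with the fixed matrix $-\sum_i(\E e^{X_i}-I)$. Markov's inequality gives $\sum_iX_i\preceq\sum_i(\E e^{X_i}-I)+2LI$ with probability at least $1-1/n$. Multiplying by $V/(m\epsilon)$ yields
\begin{equation}\label{eq:offset}
\frac1m\sum_i\frac{y_{x_i}\otimes y_{x_i}}{A'(x_i)+\epsilon}\preceq\int\frac{y_x\otimes y_x}{A'(x)}\,d\mu+2\epsilon I.
\end{equation}
For $u\in\R^n$, let $z=m^{-1}\sum_iu_iy_{x_i}$ and $U=m^{-1}\sum_i(A'(x_i)+\epsilon)u_i^2$. By Cauchy--Schwarz and \eqref{eq:offset}, every $\xi$ in the range of $\Pi$ satisfies
\[
\ip z\xi^2\le U\Big(\int\frac{(K\xi)^2}{A'}\,d\mu+2\epsilon\|\xi\|^2\Big).
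\]
Thus the functional $(K\xi/\sqrt{A'},\sqrt{2\epsilon}\,\xi)\mapsto\ip z\xi$ has norm at most $\sqrt U$. The Riesz representation theorem gives $w\in L^2(\mu)$ and $e$ in the range of $\Pi$ with
\[
z=\Pi Kw+e,\qquad\int A'w^2d\mu+\frac{\|e\|^2}{2\epsilon}\le U.
\]
It follows that
\begin{align*}
\frac1{m^2}\sum_{i,j}K^1(x_i,x_j)u_iu_j=\ip z{Mz}
&=\ip w{\Pi Kw}+2\ip we+\ip e{Me}\\
&\le\Big(\int Aw^2d\mu+4\epsilon\|w\|^2\Big)+\Big(4\epsilon\|w\|^2+\frac{\|e\|^2}{4\epsilon}\Big)+\frac{\|e\|^2}{4\epsilon}\le U.
\end{align*}
Deleting the diagonal gives $K^1[X]\preceq m\diag(A(x_i))+10m\epsilon I$. Adding $K^0[X]$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:part}]
Scale so that $|g|\le1$, and put $\epsilon=\sqrt{k\log n/m}=k\sqrt{\log n/n}$. We may assume $\epsilon\le1/2$, since the left side is always at least $-2d(Y)$. Step~1 restates the problem in terms of the mislabeled entities. Steps~2 and~3 compare sample and population for linear objectives. Steps~4 and~5 reduce the quadratic objective to a linear one.

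\medskip\noindent\emph{Step 1: moves.}
For $\zeta=(x,c)\in\Omega\times[k]$, let $u(\zeta)=e_c-e_{a(x)}\in\R^k$. Let $\Xi=\{u\ne0\}$, and let $\bar\mu$ be the product of $\mu$ and counting measure, restricted to $\Xi$. A \emph{move} is a finite nonnegative measure $\nu$ on $\Xi$. It has mass $|\nu|$, imbalance $b(\nu)=\int u\,d\nu$ and traffic $T(\nu)=\int|u|\,d\nu$, where the absolute value is taken entrywise. We write $\nu(\phi)=\int\phi\,d\nu$ and define
\[
\psi_\tau(\zeta)=\int g(x,x')\ip{u(\zeta)}{u(\zeta')}\,d\tau(\zeta'),\qquad Q(\nu,\tau)=\nu(\psi_\tau).
\]
The form $Q$ is symmetric, and
\begin{equation}\label{eq:traffic}
|\psi_\tau(x,c)|\le T_{a(x)}(\tau)+T_c(\tau),\qquad|Q(\nu,\tau)|\le\ip{T(\nu)}{T(\tau)}.
\end{equation}
Call $\nu$ \emph{admissible} if its $x$-marginal is at most $\mu$. Admissible moves correspond to soft labelings $h$ through $d\nu/d\bar\mu=h_c(x)$, and $h$ is balanced exactly when $b(\nu)=0$. With $\ell_0(x,c)=2(\bar g_c(x)-\bar g_{a(x)}(x))$, expansion gives
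\[
\ip g{\Yk_h-\Yk^*}=\nu(\ell_0)+Q(\nu,\nu).
\]

Let $w_{ac}\in[-4,4]$ be the essential supremum of $\ell_0(\cdot,c)$ on $\Omega_a$. No directed cycle on $[k]$ has positive $w$-weight. Otherwise, moving a small equal mass along each of its edges, from points where $\ell_0$ is nearly maximal, would contradict the hypothesis. So there are potentials $\pi^0\in\R^k$ with $w_{ac}\le\pi^0_c-\pi^0_a$, and these inequalities force $|\pi_c^0-\pi_a^0|\le4$. Put
\[
\ell=\ell_0-\ip{\pi^0}u\in[-8,0],\qquad J(\nu)=\nu(\ell)+Q(\nu,\nu).
\]
Then $J\le0$ on balanced admissible moves.

A balanced labeling $\sigma$ with $s$ wrong labels defines the move $\hat\nu=m^{-1}\sum_{i:\sigma_i\ne a(x_i)}\delta_{(x_i,\sigma_i)}$. It has mass $\alpha=s/m$ and $b(\hat\nu)=0$. By Hoeffding's inequality given $x_i$, with high probability every average $m^{-1}\sum_{j\in S_c}g(x_i,x_j)$ is within $C\epsilon$ of $\bar g_c(x_i)$. The same expansion then gives, for all balanced $\sigma$ with cluster matrix $Y$,
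\[
m^{-2}\ip{g[X]}{Y-Y^*}\le J(\hat\nu)+C\alpha\epsilon.
\]
The matrix $N=Z^{*\top}Z/m$ is doubly stochastic. By Birkhoff's theorem we can rename the labels so that $\|N\|_F^2\le\tr N=k-\alpha$. Then $d(Y)=m^2(k-\|N\|_F^2)\ge m^2\alpha$.

Fix $1\le s\le n$. Let $\mathcal E$ be the event that some balanced $\sigma$ with $s$ wrong labels has $J(\hat\nu)>C_0\alpha\epsilon$. By a union bound over $s$, it suffices to prove $\PP(\mathcal E)<n^{-2}$ for a large absolute $C_0$. Put $\alpha_*=\min(\alpha,1)\le\sqrt\alpha$.

\medskip\noindent\emph{Step 2: linear objectives.}
Let $\mathcal B$ be the set of balanced admissible moves of mass at most $4\alpha$. Let $\mathcal T\supseteq\mathcal B$ be the set of moves $\tau\ll\bar\mu$ with
\[
|\tau|\le4\alpha,\qquad\|T(\tau)\|_\infty\le4,\qquad\int\log_+\frac{d\tau}{d\bar\mu}\,d\tau\le18\alpha\log n.
\]
Let $\Psi=\{\psi_\tau:\tau\in\mathcal T+\mathcal T\}$. By \eqref{eq:traffic}, $|\psi|\le16\alpha_*$ on $\Psi$. Put $V(\psi)=\sup_{\nu\in\mathcal B}\nu(\ell+\psi)\le64\alpha\alpha_*$. We claim that every admissible $\nu$ with $|\nu|\le2\alpha$ and every $\psi=\psi_\tau\in\Psi$ satisfy
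\begin{equation}\label{eq:pen}
\nu(\ell+\psi)\le V(\psi)+20\alpha_*\|b(\nu)\|_1.
\end{equation}
If $\alpha\ge1$, reassign mass $\|b(\nu)\|_1/2\le|\nu|$ from overfull labels to underfull ones. The result lies in $\mathcal B$. Since $\ell+\psi$, extended by zero off $\Xi$, takes values in $[-24,16]$, this proves \eqref{eq:pen}. If $\alpha<1$, decompose the flow $\nu(\Omega_a\times\{c\})$ on $[k]$ into cycles and simple paths, the paths having total weight $\|b(\nu)\|_1/2$. Remove the paths by thinning $\nu$ proportionally on each edge. The result again lies in $\mathcal B$. By $\ell\le0$ and \eqref{eq:traffic}, the loss per unit of path weight is at most $2\|T(\tau)\|_1\le32\alpha$. This proves \eqref{eq:pen} in the second case.

For $\pi\in[-20\alpha_*,20\alpha_*]^k$ and $\lambda\in[0,56\alpha_*]$, define
\[
\phi_{\psi,\pi,\lambda}(x)=\max_{c\ne a(x)}\big(\ell(x,c)+\psi(x,c)-\ip\pi{u(x,c)}-\lambda\big)_+\in[0,56\alpha_*].
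\]
Below, $\nu$ ranges over admissible moves of mass at most $2\alpha$. By \eqref{eq:pen}, the minimax theorem, and duality for the mass constraint,
\[
V(\psi)\ge\sup_\nu\min_\pi\nu(\ell+\psi-\ip\pi u)=\min_{\pi,\lambda}\big(\mu(\phi_{\psi,\pi,\lambda})+2\alpha\lambda\big).
\]
The minimizing function therefore belongs to the class $\Phi$ of those $\phi_{\psi,\pi,\lambda}$ with $\mu(\phi)\le64\alpha\alpha_*$. For a finite measure $\hat\mu$ on $\Omega$, put $\Delta(\hat\mu)=\sup_{\phi\in\Phi}(\hat\mu-\mu)(\phi)\ge0$. Any move $\nu$ with mass at most $2\alpha$ and $x$-marginal at most $\hat\mu$ has $\nu(\ell+\psi)\le\hat\mu(\phi_{\psi,\pi,\lambda})+2\alpha\lambda+\ip\pi{b(\nu)}$. Consequently,
\begin{equation}\label{eq:lin}
\nu(\ell+\psi)\le V(\psi)+\Delta(\hat\mu)+20\alpha_*\|b(\nu)\|_1\qquad\text{for all }\psi\in\Psi.
\end{equation}

\medskip\noindent\emph{Step 3: the empirical process.}
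Let $\hat\mu$ put weight $1/m'$ on each of $m'\in[m/2,m]$ independent draws from every $P_a$. We show that
\begin{equation}\label{eq:Delta}
\PP\{\Delta(\hat\mu)>C\alpha\epsilon\}\le n^{-6}.
\end{equation}
Round $(\pi,\lambda)$ to a grid of mesh $n^{-3}$, which has at most $n^{Ck}$ points. This changes $\mu(\phi)$ and $\hat\mu(\phi)$ by at most $3n^{-2}\le3\alpha\min(\alpha_*,\epsilon)$. Fix a grid point, and let $\Delta'$ be the supremum over the rounded functions belonging to it.

The value $\phi_{\psi_\tau,\pi,\lambda}(x)$ is a $\sqrt2$-Lipschitz function of the vector $\int g(x,x')u(\zeta')d\tau(\zeta')$. Symmetrization and the Sudakov--Fernique inequality (a vector contraction, cf.~\cite{mau}) give
\[
\E\Delta'\le\frac Cm\,\E\sup_{\tau\in\mathcal T}\tau(G),\qquad G(\zeta')=\sum_ig(x_i,x')\ip{\xi_i}{u(\zeta')},
\]
where the $\xi_i$ are independent standard Gaussian vectors in $\R^k$. Given the sample, $G(\zeta')$ is centered Gaussian with variance at most $2n$, so $\E e^{G^2/(8n)}\le\sqrt2$. Apply $yz\le y\log_+y+e^z$ with $y=n^3d\tau/d\bar\mu$ and $z=G^2/(8n)$. For every $\tau\in\mathcal T$,
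\[
\frac{\tau(G^2)}{8n}\le30\alpha\log n+n^{-3}\int e^{G^2/(8n)}d\bar\mu.
\]
The last term has mean at most $\sqrt2k^2n^{-3}\le\alpha$. Since $\tau(G)\le\sqrt{4\alpha\,\tau(G^2)}$, we obtain $\E\Delta'\le C\alpha\sqrt{n\log n}/m=C\alpha\epsilon$.

The rounded functions satisfy $\mu(\phi^2)\le C\alpha\alpha_*^2$. By (F3) with $y=Ck\log n$, outside an event of probability $e^{-y}$,
\[
\Delta'\le C\big(\alpha\epsilon+\sqrt\alpha\,\alpha_*\epsilon+\alpha_*\epsilon^2\big)\le C\alpha\epsilon.
\]
A union bound over the grid proves \eqref{eq:Delta}.

\medskip\noindent\emph{Step 4: conditioning.}
Suppose that $\PP(\mathcal E)\ge n^{-2}$. Draw $X$ conditionally on $\mathcal E$, and choose $\sigma$ uniformly among the labelings that witness $\mathcal E$. Write $\tilde\PP$ and $\tilde\E$ for this law of the pairs $\zeta_i=(x_i,\sigma_i)$. It is invariant under separate permutations of each cluster. So, given the unordered contents of the clusters, their orders are uniform and independent.

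Let $\Upsilon_a$ be the law that draws $x\sim P_a$ and independently assigns each wrong label with probability $n^{-2}$. The density of $\tilde\PP$ with respect to the product of these reference laws is at most $n^2\cdot n^{2s}\cdot(1-1/n)^{-n}\le n^{6s}$.

Let the block $B_j$ consist of the $j$th pair from every cluster. Let $\beta_j$ be the move with a unit mass at each mislabeled pair of $B_j$, so that $\hat\nu=m^{-1}\sum_j\beta_j$. We use the entropy argument of \cite{mon,rt}. Let $H_j\ge0$ be the expected relative entropy of $B_{j+1}$, given $B_{\le j}$, with respect to $\bigotimes_a\Upsilon_a$. By exchangeability, $H_{j+1}-H_j$ is the conditional mutual information $I_j=I(B_{j+1};B_{j+2}\mid B_{\le j})$. The chain rule gives
\[
\sum_{j=0}^{m-2}(m-1-j)I_j\le\sum_{j=0}^{m-1}H_j\le6s\log n.
\]
Since $\alpha\le k$, some deterministic $t\le m/2-1$ has $I_t\le36\alpha\log n/m\le36\epsilon^2$. Define
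\[
\hat\nu_t=\frac1{m-t}\sum_{j>t}\beta_j,\qquad\nu'=\tilde\E[\beta_{t+1}\mid B_{\le t}]=\tilde\E[\hat\nu_t\mid B_{\le t}].
\]
Both moves have mass at most $2\alpha$. Both have traffic at most $4$ in each coordinate, because at most $m$ entities leave or enter any label.

For $j\le m/2$, condition on $B_{\le j}$ and on the unordered contents. The $k$ members of $B_{j+1}$ are then independent. The mean of $T(\beta_{j+1})$ has $\ell_\infty$ norm at most $4$ and $\ell_1$ norm at most $4\alpha$, and the variances of its coordinates sum to at most $4\alpha$. Hence
\begin{equation}\label{eq:second}
\tilde\E\big[\|T(\beta_{j+1})\|_2^2\mid B_{\le j}\big]\le20\alpha.
\end{equation}
Compare the law of $B_{\le t+2}$ with the law in which the last two blocks are drawn independently given $B_{\le t}$. The relative entropy between them is $I_t$. By \eqref{eq:traffic} and \eqref{eq:second}, $\chi=Q(\beta_{t+1},\beta_{t+2})$ has second moment at most $400\alpha^2$ under each. If $p_1,p_2$ are their densities, then
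\[
\Big|\int\chi\,(p_1-p_2)\Big|^2\le\int(\sqrt{p_1}-\sqrt{p_2})^2\int\chi^2(\sqrt{p_1}+\sqrt{p_2})^2\le1600\alpha^2I_t.
\]
Under the second law, $\chi$ has mean $\tilde\E Q(\nu',\nu')$. By exchangeability and \eqref{eq:second}, $\tilde\E Q(\hat\nu,\hat\nu)\le\tilde\E\chi+40\alpha/m$. Also $\tilde\E\hat\nu(\ell)=\tilde\E\nu'(\ell)$. Therefore
\begin{equation}\label{eq:dec}
\tilde\E J(\hat\nu)\le\tilde\E J(\nu')+C\alpha\epsilon.
\end{equation}

\medskip\noindent\emph{Step 5: a population competitor.}
Except with $\tilde\PP$-probability $n^{-2}$, the marginal density of $B_{\le t}$ relative to the reference law is at least $n^{-2}$. The remaining blocks then have conditional density at most $n^{8s}$. Let $r_a$ be the conditional $\Upsilon_a$-density of one remaining pair of cluster $a$. Relative entropy with respect to a product law is superadditive, so
\[
\sum_a\int(r_a\log r_a-r_a+1)\,d\Upsilon_a\le\frac{8s\log n}{m-t}\le16\alpha\log n.
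\]
The integrand is nonnegative, and $d\nu'/d\bar\mu=n^{-2}r_a\le r_a$ on $\Xi$. Thus $\int\log_+(d\nu'/d\bar\mu)\,d\nu'\le16\alpha\log n+|\nu'|$, which shows that $\nu'\in\mathcal T$.

Fix such a value of $B_{\le t}$. Let $\nu^\circ$ maximize $\nu(\ell)+Q(\nu',\nu)+\frac12Q(\nu,\nu)$ over $\mathcal B$. A maximizer exists because the densities of $\mathcal B$ form a weakly compact convex subset of $L^2(\bar\mu)$, and $Q$ is given by a compact operator. With $\psi=\psi_{\nu'+\nu^\circ}\in\Psi$, first-order optimality says that $\nu^\circ(\ell+\psi)=V(\psi)$. Since $J(\nu^\circ)\le0$,
\[
J(\nu')\le J(\nu')-J(\nu^\circ)=\nu'(\ell+\psi)-V(\psi)\le\tilde\E\big[\Delta(\hat\mu_t)+20\alpha_*\|b(\hat\nu_t)\|_1\,\big|\,B_{\le t}\big].
\]
The last step is \eqref{eq:lin} applied to $\hat\nu_t$, where $\hat\mu_t$ puts weight $1/(m-t)$ on each latent variable of the last $m-t$ blocks.

Always $\Delta(\hat\mu_t)\le56k$, and the event in \eqref{eq:Delta} has $\tilde\PP$-probability at most $n^{-4}$. So $\tilde\E\Delta(\hat\mu_t)\le C\alpha\epsilon$. Given the unordered contents, $b_c(\hat\nu_t)$ arises by sampling without replacement. It has mean $b_c(\hat\nu)=0$ and variance at most $2T_c(\hat\nu)/m$. Hence $\alpha_*\tilde\E\|b(\hat\nu_t)\|_1\le2\alpha_*\sqrt{k\alpha/m}\le2\alpha\epsilon$. On the exceptional values of $B_{\le t}$, we use $J(\nu')\le16\alpha$.

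Together with \eqref{eq:dec}, these bounds give $C_0\alpha\epsilon<\tilde\E J(\hat\nu)\le C\alpha\epsilon$, where $C$ does not depend on $C_0$. This is a contradiction for large $C_0$.
\end{proof}

\section{Proofs for the Polynomial-Time Regime}
\begin{proof}[Proof of Lemma~\ref{lem:suff}]
Let $P=I-Y^*/m$ and $Y\in\F_0$. We have $\ip M{Y^*-Y}=\ip\Lambda{Y-Y^*}$. The entries of $\Lambda-P\Lambda P$ are bounded by $3\delta$, so this matrix contributes at least $-6\delta d(Y)$. Since $PYP\succeq0$ has trace $d(Y)/m$, the remainder is $\ip\Lambda{PYP}\ge-\lambda d(Y)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:nec}]
The matrix with unit diagonal and all other entries $(m-1)/(n-1)$ is strictly feasible. So optimal multipliers exist, and the KKT conditions at $Y^*$ give $v,\Gamma,\Lambda$. For $k=2$, the other constraints make $2Y-\one\one^\top$ positive semidefinite with unit diagonal. The constraints $Y_{ij}\ge0$ are then redundant and can be omitted, which gives $\Gamma=0$.

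Let $\bar v_c$ be the mean of $v$ on $S_c$. For $i\in S_a$ and $c\ne a$, the equation $\Lambda Z^*=0$ reads
\[
\sum_{j\in S_a\setminus\{i\}}(M_{ij}-v_i-v_j)=\Lambda_{ii}\ge0,\qquad
m(v_i+\bar v_c)=\sum_{j\in S_c}(M_{ij}+\Gamma_{ij})\ge-m\beta.
\]
Averaging the first relation over $i$ gives $\bar v_a\le\beta$. The second then gives $v_i\ge-2\beta$, and the first gives $v_i\le4\beta$. Substituting these bounds in both relations proves the rest.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pert}]
The kernel $E-\Pk E\Pk$ is bounded by $3\delta$, which gives (i). The kernel $\Pk E\Pk$ integrates to zero over each $\Omega_c$, so (ii) holds with $A+\lambda$ in place of $A$. Finally, $\Pk E\Pk+\lambda\Yk^*\preceq\lambda\Pk+\lambda\Yk^*=\lambda I$, which gives (iii).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:down}]
Condition (i) and $0\le Y_{ij}\le1$ give $\mar_0(g[X]-K[X])\ge t$. Put $\Lambda=m\diag(A(x_i))-K[X]$. Lemma~\ref{lem:spec} gives $\Lambda\succeq-Cm\varepsilon(K)I$ with high probability. By (ii), the mean of $(\Lambda Z^*)_{ic}$ given $x_i$ is either $0$ or $A(x_i)\le\|K\|_\infty$. Bernstein's inequality and a union bound show that, with high probability, all these entries are at most $Cm\varepsilon(K)$ in absolute value. Lemma~\ref{lem:suff} gives $\mar_0(K[X])\ge-C\varepsilon(K)$, and superadditivity finishes the proof.
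\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:up}]
Fix $0<\delta<1/9$. Choose a finite partition of $\Omega$ into cells of positive measure, refining the sets $\Omega_a$, with two properties. The average $\tilde f$ of $f$ over pairs of cells satisfies $\|f-\tilde f\|_{L^2}\le\delta$, and every $\bar f_c$ varies by at most $\delta$ on each cell. Then $E=f-\tilde f$ has $\|E\|\le\delta$ and $|\bar E_c|\le\delta$.

By Lemma~\ref{lem:pert} applied to the zero kernel, $-E$ has a certificate of value $-7\delta$. By Lemma~\ref{lem:down}, $\mar_0(-E[X])\ge-8\delta$ with probability tending to one. Put $t'=t-9\delta$. The hypothesis and the law of large numbers now provide a sequence of samples, with $m\to\infty$, for which $M=(\tilde f-t'\Yk^*)[X]$ has nonnegative margin and every cell $U$ contains $(1+o(1))m\mu(U)$ points.

Apply Lemma~\ref{lem:nec} to $M$ with $\beta=2$. For $x\in U$ and $y\in U'$, let $v(x)$ be the mean of the $v_i$ with $x_i\in U$, and let
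\[
K(x,y)=-\frac1{m^2\mu(U)\mu(U')}\sum_{i\ne j:\ x_i\in U,\ x_j\in U'}\Lambda_{ij}.
\]
Condition (ii) follows from $\Lambda Z^*=0$ and $\Lambda_{ii}\ge0$. If $w$ is constant on cells, then
\[
\int Aw^2d\mu-\ip w{Kw}=m^{-2}\sum_{i,j}\Lambda_{ij}w(x_i)w(x_j)\ge0.
\]
Averaging a general $w$ over cells preserves $\ip w{Kw}$ and does not increase $\int Aw^2d\mu$. So (iii) holds.

The sum defining $K$ has $(1+o(1))m^2\mu(U)\mu(U')$ terms, and $|v_i|\le8$. Thus $\tilde f(x,y)-v(x)-v(y)-K(x,y)$ equals $t'+o(1)$ within clusters. Between clusters it is at most $o(1)$, because $\Gamma\ge0$. After adding $o(1)$ to $v$, we obtain for large $m$ a certificate of value $t-10\delta$ for $\tilde f$. Lemma~\ref{lem:pert} turns it into one of value $t-17\delta$ for $f$. For $k=2$ we have $\Gamma=0$, and all kernels in this construction are bounded by an absolute constant.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lift}]
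Margins are bounded by $2b$ in absolute value, so we may assume $r>k^2$. Then $r-k\ge r/2$. Subtract $\mar_n(M)Y^*$ from $M$, set the diagonal to zero, and triple $b$. We may thus assume that $\ip M{ZZ^\top}\le\ip M{Y^*}$ for all balanced labelings.

\emph{Fractional labelings.} Let $H\in[0,1]^{n\times k}$ have row sums $1$ and column sums $m$. We claim that
\begin{equation}\label{eq:pip}
\ip M{HH^\top}\le\ip M{Y^*}+b\,(n-\|H\|_F^2).
\end{equation}
We use dependent rounding \cite{gkps}. If $H$ has fractional entries, their bipartite graph contains a simple cycle. Add a random amount with alternating signs along this cycle. Choose the amount to have mean zero, to keep the entries in $[0,1]$, and to make one more entry integral. Repeating gives a martingale that ends at a balanced assignment $Z$. Each increment $D$ has at most two nonzero entries per column, so $|\ip M{DD^\top}|\le b\|D\|_F^2$. By orthogonality of the increments, $\E\ip M{ZZ^\top}-\ip M{HH^\top}$ is the sum of the terms $\E\ip M{DD^\top}$, and the terms $\E\|D\|_F^2$ sum to $n-\|H\|_F^2$. This proves \eqref{eq:pip}.

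\emph{Conditioning.} Let $Y\in\F_r$ and $z_{ic}=1\{\sigma_i=c\}$. We successively sample the labels of at most $r$ entities from the local distributions and condition on them. At each stage, let $H_{ic}$ be the conditional mean of $z_{ic}$, and put $\Sigma_{ij}=\sum_c\Cov(z_{ic},z_{jc})$ and $V=\tr\Sigma=n-\|H\|_F^2$. Then $H$ has row sums $1$ and column sums $m$, and $Y=\E[HH^\top+\Sigma]$. By \eqref{eq:pip},
\begin{equation}\label{eq:loss}
\ip M{Y-Y^*}\le b\,\E V+bn\,\E\|\Sigma\|_F.
\end{equation}

First condition on one uniformly random entity from each true cluster. Predicting the label of $i$ by the label of the entity chosen in its cluster shows that the resulting variance $V_0$ satisfies
\[
\E V_0\le\frac1m\sum_a\sum_{i,j\in S_a}2(1-Y_{ij})=\frac{2d(Y)}m.
\]
In each of the next $r-k$ steps, choose $j$ with probability $\Sigma_{jj}/V$, the pivot rule of \cite{cetw}, and condition on $\sigma_j$. If $V=0$, do nothing and read $0/0$ as $0$. For a given $j$, the expected decrease of $V$ is
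\[
\sum_{i,c}\Var\big(\E[z_{ic}\mid\sigma_j]\big)\ge\sum_{i,c}\frac{\Cov(z_{ic},z_{jc})^2}{\Var z_{jc}}\ge\sum_i\frac{\Sigma_{ij}^2}{\Sigma_{jj}}.
\]
Averaged over $j$, it is at least $\|\Sigma\|_F^2/V$. So at some stage $\E[\|\Sigma\|_F^2/V]\le\E V_0/(r-k)$. At that stage $\E V\le\E V_0$, and Cauchy--Schwarz gives $\E\|\Sigma\|_F\le\E V_0/\sqrt{r-k}$. Now \eqref{eq:loss} and $r\le n$ yield
\[
\ip M{Y-Y^*}\le2bk\Big(\frac1n+\frac1{\sqrt{r-k}}\Big)d(Y)\le\frac{Cbk}{\sqrt{r+1}}\,d(Y).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:noise}]
Apply the Chernoff bound given each $x_i$. With high probability, every row of $f[X]$ has sum at most $C(n\bar q+\log n)$, and its sum over any cluster is at most $C(m\bar p+\log n)$. Condition on such an $X$. The matrix $N=W-f[X]$ has independent centered entries with variances at most $f(x_i,x_j)$. By (F4), $\|N\|\le Cm\eta$ with high probability. By Bernstein's inequality, the same bound holds for the absolute values of all entries of $NZ^*$. Apply Lemma~\ref{lem:suff} to $\pm N$ with $D=0$.
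\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:sdp}]
(a) Lemmas~\ref{lem:down} and~\ref{lem:noise} give $\mar_0(W)\ge t-C(\varepsilon(K)+\eta)$ with high probability. This proves the first statement, and \eqref{eq:crude} gives the second. For $k=2$, hold the given model fixed and let an auxiliary sample size tend to infinity. By Lemma~\ref{lem:down}, the hypothesis of Lemma~\ref{lem:up} holds with $t=\gs\in(0,1]$. So there is a certificate of value $\gs/2$ with $\|K\|_\infty\le C$, and the second statement applies.

(b) For the kernel $\rho_nf$, certificates scale by $\rho_n$ and $\eta=o(\rho_n)$. If $\gs>0$, apply (a) to one certificate of positive value. Conversely, suppose that $Y^*$ is optimal with probability not tending to zero. With probability not tending to zero, Lemma~\ref{lem:noise} then gives
\[
\rho_n\mar_0(f[X])\ge\mar_0(W)+\mar_0(\rho_nf[X]-W)\ge-o(\rho_n).
\]
Lemma~\ref{lem:up} with $t=0$ shows that $\gs\ge0$.
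\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:pq}]
Apply Lemma~\ref{lem:pert} to the certificate $(q/2,0)$ of $q+(p-q)\Yk^*$, with $E=R$. The new certificate has value $p-q-\lambda-6\delta$ and kernel $K=\Pk R\Pk+\lambda\Yk^*$. The hypothesis forces $\lambda\le p\le\bar p\le1$. Hence $\varepsilon(K)\le4\varepsilon(R)+\lambda\varepsilon(\Yk^*)\le4\varepsilon(R)+\eta$, and Theorem~\ref{th:sdp}(a) applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lift}]
The kernel $g=f-q-\gamma\Yk^*$ satisfies the hypothesis of Lemma~\ref{lem:part}, and $\|g\|_\infty\le3\omega$ by \eqref{eq:gam}. Since $\F_r\subseteq\F_0$, Lemmas~\ref{lem:part}, \ref{lem:lift} and~\ref{lem:noise} give, with high probability,
\[
\mar_r(W)\ge\gamma+\mar_r(g[X])+\mar_0(W-f[X])
\ge\gamma-C\omega k\Big(\sqrt{\frac{\log n}n}+\frac1{\sqrt{r+1}}\Big)-C\eta.
\]
This is positive under the stated condition. The second statement follows from $\omega\le1$ and \eqref{eq:crude}. For a fixed model, $\gamma$ and $\omega$ both scale by $\rho_n$, while $\eta=o(\rho_n)$.
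\end{proof}

\section{Proofs for Additional Analysis}
\subsection{Proof of Claim~\ref{cl:imp}}
\begin{proof}
Direct calculation gives $p=5/8$ and $q=3/8$. Given $X$, the matrix $W$ carries no further information, and the posterior of the partition is invariant under exchanging entities with equal latent values. With probability $1-o(1)$, each cluster has at least $m/5$ entities with value $0$. Exchanging one such entity from each cluster gives at least $m^2/25$ distinct partitions with the same posterior probability. So any partition with this property has posterior probability at most $25/m^2$, and every estimator succeeds with probability at most $o(1)+25/m^2$.
\end{proof}

\subsection{Proof of Claim~\ref{cl:log}}
\begin{proof}
The model has latent values that are sampled about $\log n$ times on average, so that some are sampled much more often than average. We will choose a large absolute $L>2$, then a small $\kappa\le1/2$ depending on $L$, and finally $k_0=1/\kappa$. The constants $C$ below do not depend on these choices.

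\emph{The model.} Put $N=\lfloor m/(\kappa\log n)\rfloor$, $b=m/N$ and $t=\sqrt{k/N}$. Then $\kappa\log n\le b\sim\kappa\log n$, $mt=\sqrt{nb}$, and $\sqrt\kappa\,k\sqrt{\log n/n}\le t=o(1)$. Each cluster has its own $N$ \emph{types}. A latent variable $(j,\varsigma)$ consists of a uniform type of the cluster and an independent uniform sign. Let $H$ be a symmetric $kN\times kN$ matrix with zero diagonal and independent random signs above it. Set
\[
R\big((j,\varsigma),(j',\varsigma')\big)=\tfrac14\varsigma\varsigma'H_{jj'},\qquad f=\tfrac12+2t\Yk^*+R.
\]
All events below have probability $1-o(1)$ over $(H,X)$, so a suitable $H$ can be fixed at the end. The standard bound $\|H\|\le3\sqrt{kN}$ gives $\|R\|=\|H\|/(4N)\le t$. Also $\bar R_c=0$. By Lemma~\ref{lem:pert}, $f$ has a certificate of value $t$ with $K=R+t\Yk^*$.

\emph{The multipliers.} By Hoeffding's inequality, the entries of $R[X]Z^*$ are bounded by $\sqrt{m\log n}$. This is at most $mt$ because $k\kappa\ge1$. Suppose $Y^*$ is optimal, and apply Lemma~\ref{lem:nec} to $(2t\Yk^*+R)[X]$ with $\beta=3t$. We obtain
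\[
0\preceq\Lambda=D-R[X]-E,
\]
where $D$ is diagonal with entries at most $Cmt$. The matrix $E$ has zero diagonal, absolute row sums at most $Cnt$, and entries bounded by $Ct$ within clusters.

\emph{Test vectors.} Call a type \emph{heavy} if it occurs at least $s=\lceil Lb\rceil$ times, and \emph{light} if it occurs at most $2b$ times. For small $\kappa$, a given type is heavy with probability at least
\[
\binom msN^{-s}(1-1/N)^m\ge(b/s)^se^{-2b}\ge n^{-1/10}.
\]
There are at least $n/\log n$ types, and their counts are negatively associated. By Chebyshev's inequality, there are at least $J=\lceil\sqrt n\rceil$ heavy types $j_1,\dots,j_J$. Choose a set $I_l$ of $s$ entities of type $j_l$, making all these choices from $X$ alone. Since $b\to\infty$, the set $U$ of entities of light type has $|U|\ge n/2$. Writing $x_i=(j(i),\varsigma_i)$, define the unit vectors
\[
y_l(i)=\frac{\varsigma_i1\{i\in I_l\}}{\sqrt s},\qquad z_l(i)=\frac{\varsigma_iH_{j_l,j(i)}1\{i\in U\}}{\sqrt{|U|}}.
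\]
They satisfy
\[
y_l^\top R[X]z_l=\tfrac14\sqrt{s|U|}\ge\tfrac16\sqrt L\,mt,\qquad|y_l^\top Ez_l|\le Ct\sqrt{sn}=o(mt).
\]
Since $R$ vanishes within a type, $y_l^\top\Lambda y_l\le Cmt$. Since light types occur at most $2b$ times, $|z_l^\top R[X]z_l|\le b\|H\|/2\le2mt$.

It remains to bound the average of $z_l^\top Ez_l$. Given $X$, Hoeffding's inequality over $H$ shows that $|J^{-1}\sum_lH_{j_lj}H_{j_lj'}|\le C\sqrt{\log n/J}$ for all distinct light types $j,j'$. Treating pairs of equal type separately, and using $k\le n^{1/5}$, we get
\[
\Big|\frac1J\sum_lz_l^\top Ez_l\Big|\le Cnt\sqrt{\frac{\log n}J}+Cbt=o(mt).
\]
Combining these estimates,
\[
0\le\frac1J\sum_l(y_l+z_l)^\top\Lambda(y_l+z_l)\le\big(C-\sqrt L/3+o(1)\big)mt.
\]
This is a contradiction for large $L$.
\end{proof}

\subsection{Proof of Claim~\ref{cl:mle}}
\begin{proof}
The first statement is Theorem~\ref{th:lift} with $r=n$. For the second, choose a balanced $h$ with $c=\ip f{\Yk_h-\Yk^*}>0$, and draw $\sigma_i$ from $h(x_i)$ independently. By Chebyshev's inequality, with probability tending to one, every label is used $m+o(m)$ times and the cluster matrix $Y$ of $\sigma$ satisfies $\ip{f[X]}{Y-Y^*}=(c+o(1))m^2$. Changing $o(m)$ labels makes $\sigma$ balanced and changes this quantity by $o(m^2)$. Since $d(Y)\le km^2$ and $\eta=o(\rho_n)$, Lemma~\ref{lem:noise} gives $\ip W{Y-Y^*}\ge(c-o(1))\rho_nm^2>0$. This $Y$ is feasible for MLE and for every relaxation of it.
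\end{proof}

\end{document}
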